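# Subquadratic exact averaging and quantized mirror descent over adversarial doubly stochastic directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns averaging and strongly convex optimization over a time-varying directed graph whose links carry logarithmically many bits per round. The graphs admit doubly stochastic weights of at least $\epsilon$ on their edges and are strongly connected over windows of $H$ rounds. Otherwise they are chosen by an adversary who sees every message. The $N$ nodes have distinct indices and know $N$, $H$ and $\epsilon$, but not the weights or their out-neighbors. We give a randomized algorithm with $O(\log N)$-bit messages by which every node learns all $N$ inputs of $O(\log N)$ bits, and hence their exact average, in $\tilde O(N^{15/8})$ expected rounds. Here $\tilde O$ hides powers of $\log N$ and $H/\epsilon$. Consensus iterations and flooding need quadratic time for this task. The same scheme yields a quantized mirror descent algorithm with $O(\log(nN))$-bit messages. For objectives that have bounded subgradients and are strongly convex relative to the mirror map, its mean square error after $T$ rounds is $\tilde O(nN^{7/8}/T)$ in dimension $n\ge N^{7/8}$. Local computation is not restricted.

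**Keywords** distributed convex optimization, average consensus, quantized communication, time-varying directed graph, mirror descent

## 1 Introduction

Distributed subgradient and mirror descent algorithms are commonly analyzed over directed graphs that vary with time, admit doubly stochastic weights, and are strongly connected over bounded windows [1–3]. On digital links their messages must be quantized [4, 5]. Xiong et al. [1] analyzed quantized mirror descent in this setting. Their messages contain all $n$ coordinates at a resolution that grows with time, and their error bound contains a factor of order $N^3$. Behind this work lies a basic question: with a fixed, small bit rate, how fast can such a network compute?

Averaging is the simplest case. Consensus iterations need $O(N^2\log(1/\eta))$ rounds to reach accuracy $\eta$, with or without quantization [4]. The quadratic dependence is unavoidable for a class of memoryless iterations [6], although it can be removed on a fixed undirected graph [7]. Randomized sketches take time nearly linear in $N$, but polynomial in $1/\eta$ [8, 9].

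The same barrier appears in distributed computing. Kuhn et al. [10] exchange $N$ short inputs over a dynamic network in $O(N^2)$ rounds by flooding them one at a time. Against an adversary who sees the messages, algorithms that only forward inputs need $\Omega(N^2/\log N)$ rounds [11, 12]. Network coding with logarithmic messages gives $O(N^2/\log N)$ rounds [13]. Augustine et al. [14] asked for a polynomial improvement. They obtained one with a centralized algorithm, for undirected graphs fixed in advance. We know of no published distributed algorithm that achieves such an improvement under the assumptions of [1].

Directed graphs add a difficulty: a sender does not learn who heard it, and its listeners need not be able to answer. Our contributions for this setting are the following. Both upper bounds are randomized and use indexed nodes that know $N$, $H$ and $\epsilon$.

(1) One node can broadcast $k$ words in $\tilde O(Nk/\min\{k^{1/7},N^{1/8}\})$ expected rounds, with messages of $O(1)$ words (Theorem 1). Flooding takes order $Nk$ rounds.

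(2) All-to-all exchange of one word per node, and thus exact averaging, takes $\tilde O(N^{15/8})$ expected rounds (Theorem 2).

(3) Quantized mirror descent inherits the saving in (1), in any norm (Theorem 3). With messages of $o(\log N)$ bits, a polynomial saving of this kind is impossible (Section 4).

Several ingredients have precedents. Dispersing distinct items before spreading them underlies the centralized algorithm of [14], and gathering inputs before coding them comes from [13]. We also use coding in generations [15], the rarest-first rule [16], a load-balancing potential [17], selective families [18] and isolation by random subsets [19]. The new part is a distributed dispersal procedure that works without link-level feedback, together with the inequality that lets double stochasticity replace symmetry (Lemma 1).

Section 2 presents the model and the algorithms, and Section 3 analyzes them. Section 4 treats very short messages, Section 5 gives an example, and Section 6 concludes.

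**Notation.** We write $[N]=\{1,\dots,N\}$, with $N\ge2$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $B_\varphi(u,v)=\varphi(u)-\varphi(v)-\langle\nabla\varphi(v),u-v\rangle$. A *word* has $w\ge\log_2N$ bits. We put
$$\kappa=H/\epsilon,\qquad \lambda=\lceil C_0\kappa\log_2N\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides a fixed power of $\lambda$.

## 2 Problem and algorithm

### 2.1 Problem formulation

The nodes are indexed by $[N]$. Each knows its index and $N,H,\epsilon$, and has private random coins. In round $t$ every node chooses one message. An adversary then chooses the directed graph $\mathcal F(t)$, knowing the inputs, the messages and all coins tossed so far. Each node receives the contents of the messages of its in-neighbors, and nothing else. Memory and local computation are not restricted.

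We consider three tasks. In *broadcast*, a designated source holds $k$ words that all nodes must learn. In *all-to-all exchange*, each node holds one word that all nodes must learn. In *optimization*, node $i$ knows $f_i$, and all nodes seek the solution $u^*$ of
$$\min\ f(u)=\sum_{i=1}^Nf_i(u)\quad\text{s.t. }u\in U,\tag{1}$$
where $U\subseteq\mathbb R^n$ is a commonly known nonempty closed convex set.

### 2.2 Assumptions and lemmas

**Assumption 1** ([1, 2]). For every $t$ there is a doubly stochastic matrix $W(t)$ such that, for $i\ne j$, $[W(t)]_{ij}\ge\epsilon$ if $j\to i$ is an edge of $\mathcal F(t)$, and $[W(t)]_{ij}=0$ otherwise. For every integer $m\ge0$, the union of $\mathcal F(mH+1),\dots,\mathcal F((m+1)H)$ is strongly connected.

The weights only have to exist, since our algorithms never use them. The next assumption is needed only for (1).

**Assumption 2.** The function $\varphi$ is differentiable on a neighborhood of $U$ and $\delta_\varphi$-strongly convex on $U$ with respect to some norm $\|\cdot\|$. For all $u,v\in U$, the subgradients $d_i$ of $f_i$ satisfy $\|d_i(v)\|_*\le D$ and
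$$f_i(u)\ge f_i(v)+\langle d_i(v),u-v\rangle+\delta_fB_\varphi(u,v),$$
where $\delta_\varphi,\delta_f>0$.

A *slot* is one window of $H$ rounds, during which every node repeats the same message. The graph of a slot is the union of its $H$ graphs, weighted by the average of their matrices. It is strongly connected, every edge has weight at least $1/\kappa$, and the weight entering a node is at most 1. By double stochasticity, **the weight entering any set of nodes equals the weight leaving it**.

In a *flood*, every node repeats for $N$ slots the smallest value it has seen. At least one more node learns the minimum in each slot, until all know it. In particular, a flood can announce a word or select a node.

The first lemma shows that many different messages force many useful receptions.

**Lemma 1.** Suppose that, in some slot, each node $v$ has an integer rank and a set $Z_v$ of items, and transmits $\min\{2,|Z_v|\}$ of them. Call $v$ *served* if it has an in-neighbor of smaller rank, or receives an item outside $Z_v$ from a node of its own rank. Let $\sigma$ be the number of served nodes. Then, for each $j$,
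$$\#\{x:\ Z_v=\{x\}\text{ for some node }v\text{ of rank }j\}\le1+6\kappa\sigma.\tag{2}$$

*Proof.* The edges ending at served nodes have total weight at most $\sigma$. Let $V$ be the set of nodes of rank $j$. Edges from $V$ to larger ranks end at served nodes. Edges from $V$ to smaller ranks leave the set of nodes of rank at least $j$, and every edge entering that set ends at a served node. Hence the weight leaving $V$ is at most $2\sigma$.

Let $X=\{v\in V:|Z_v|\ge2\}$. An edge from $X$ to $V\setminus X$ carries two items to a node that has at most one, so it ends at a served node. The weight leaving $X$ is therefore at most $3\sigma$, and so is the weight entering $X$.

For each item $x$ counted in (2), let $V_x=\{v\in V:Z_v=\{x\}\}$. These sets are disjoint. If one of them is $[N]$, the count is 1. Otherwise each has an outgoing edge, which leaves $V$, enters $X$, or ends at a served node. These edges are distinct, each weighs at least $1/\kappa$, and together they weigh at most $2\sigma+3\sigma+\sigma$. ∎

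We say that a set $F$ *isolates $x$ in $Y$* if $F\cap Y=\{x\}$.

**Lemma 2.** Let $|\Omega|\le N^4$, and let $s,\rho$ be positive integers. There is a sequence of $8s\rho$ subsets of $\Omega$, called an *$(s,\rho)$-schedule*, with the following property. Whenever $O\subseteq Y\subseteq\Omega$ and $|Y|\le s$, at least $\rho|O|/2-\lambda|Y|$ terms of the sequence isolate an element of $O$ in $Y$.

*Proof.* Take the fibers of $\rho$ independent uniformly random maps $\Omega\to[8s]$. Fix $O\subseteq Y$. For each map, reveal its values on $Y\setminus O$ and then on $O$, one at a time. Let $X$ count, over all maps, the elements of $O$ that repeat an earlier value.

Each repetition has conditional probability at most $1/8$, so $\mathbb E\,2^X\le(9/8)^{\rho|O|}\le2^{\rho|O|/4}$. Thus $X\le\rho|O|/4+\lambda|Y|/2$, except with probability $2^{-\lambda|Y|/2}$. In a fiber containing at least two elements of $Y$, at least half of the elements of $O$ are repetitions. Hence there are at least $\rho|O|-2X$ isolations. A union bound finishes the proof, since $\sum_{m\ge1}(2N^4)^m2^{-\lambda m/2}<1$. ∎

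A *block* is a sequence of $\lambda^2$ sets. It *misses* $Y$ if none of them isolates an element in $Y$.

**Lemma 3.** Let $P,M\le N$. There is a list of $N^4$ blocks of subsets of $[P]$ such that every nonempty $Y\subseteq[P]$ with $|Y|\le M$ is missed by fewer than $M$ blocks.

*Proof.* For each $i=0,\dots,\lambda-1$, let a block contain $\lambda$ independent random sets of density $2^{-i-1}$. If $2^{i-1}<|Y|\le2^i$, each of these meets $Y$ in exactly one point with probability at least $1/8$. So a block misses $Y$ with probability at most $(7/8)^\lambda$. For independent blocks, the assertion fails with probability at most $N^M(N^4(7/8)^\lambda)^M<1$. ∎

All nodes use the lexicographically first objects with these properties. The same convention applies to the code below, so no shared randomness is needed.

### 2.3 Quantizer and code

For (1), fix an Auerbach basis of $(\mathbb R^n,\|\cdot\|_*)$, that is, a basis of unit vectors whose coordinate functionals have norm 1. The quantizer $\mathcal Q$ rounds each coordinate, randomly and without bias, to an adjacent multiple of $D/n$. If $\|d\|_*\le D$, each coordinate of $\mathcal Q(d)$ takes one of $2n+1$ values, and
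$$\mathbb E\,\mathcal Q(d)=d,\qquad\|\mathcal Q(d)\|_*\le2D.\tag{3}$$

The broadcast routine has an integer parameter $L$, its speedup, with $\lambda^2\le L\le N^{1/8}$. It delivers $K=L^7$ words. Its other parameters are
$$\begin{gathered}g=L^4,\quad M=2L^3,\quad J=4L,\quad\Lambda=\lambda^3L,\quad A=\lambda L^5,\quad S=\lambda^2L^6,\\ P=S+1,\quad s=g\Lambda J,\quad\rho=\lceil\lambda N/L^6\rceil,\quad R=8s\rho.\end{gathered}\tag{4}$$
Note that $gM=2K$, $\rho\ge\lambda L^2$ and $32\lambda^4N\le R\le64\lambda^4N$. The routine will last fewer than $N^3$ slots.

Let $\mathbb F$ be the field with $q=2^{9w}$ elements, and identify the slots with distinct elements of $\mathbb F$. View the data as $z\in\mathbb F^K$. For $x\in[P]$, *packet* $x$ is the polynomial of degree less than $g$ with coefficient vector $G_xz$, where $G_x\in\mathbb F^{g\times K}$. The *piece* $(x,t)$ is its value at $t$, sent with the label $(x,t)$. It occupies $O(w)$ bits, and it is called *fresh* when sent in slot $t$. Any $g$ pieces of a packet determine that packet.

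**Lemma 4.** The matrices $G_x$ can be chosen so that any $2K$ distinct pieces, at most $g$ from each packet, determine $z$.

*Proof.* Choose the matrices independently and uniformly. Vandermonde matrices have full rank, so the $2K$ pieces are independent uniform linear forms in $z$. They have a common nonzero root with probability at most $q^Kq^{-2K}$. There are at most $(N^4)^{2K}<q^K$ collections of pieces to consider. ∎

A node stores at most $g$ distinct pieces of each packet and at most $2K$ in total. It is *finished* if it is the source or has stored $2K$ pieces. Let $\mathcal K_v$ be the set of packets that $v$ *knows*: all packets if $v$ is finished, and otherwise those of which it has $g$ pieces. An unfinished node has $|\mathcal K_v|<M$. A node can produce fresh pieces of every packet it knows.

### 2.4 Broadcast routine and mirror descent algorithm

**The routine.** Run $\lambda$ *cycles*. A cycle consists of one *epoch* for each $\nu=N,N/2,N/4,\dots$ with $\nu\ge N/L$. After the cycles, treat the $K$ data words in turn: every node that knows the current word transmits it, for $\lceil N/L\rceil$ slots. A final flood tells all nodes whether everyone has the data.

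**An epoch with parameter $\nu$.** Let $E$ be the set of nodes unfinished at its start, and let $p=A/\nu<1$. Stored pieces are kept from earlier epochs, and the following variables are reset.

- Every packet has a *count* $c_x$, known to all nodes and initially 0. A dummy packet $0$ has the fixed count $c_0=J$.
- Every $v\in E$ *owns* a packet $o_v\in\mathcal K_v\cup\{0\}$, initially $0$.

At any time, the *rank* of a node and its set of best packets are
$$r_v=\min\{c_x:x\in\mathcal K_v\cup\{0\}\},\qquad\mathcal T_v=\{x\in\mathcal K_v:c_x=r_v\}.$$
The epoch consists of $S$ *stages*, each made of Steps 1–4, followed by a mixing step. Each slot of Steps 1 and 3 and of the mixing step has an *active set* $F$. "Up to two" elements of a set means two if possible, and otherwise all. Remaining choices are made by smallest index.

**Step 1 (probing, $R$ slots).** Take $2NM$ disjoint segments of $R/\lambda^2$ blocks each from the list of Lemma 3. The source draws a segment uniformly and announces it by a flood. Its sets are used in order as active sets. Node $v$ sends fresh pieces of up to two packets of $\mathcal T_v\cap F$, and a fresh piece of one packet of $\mathcal T_v$ if that set is nonempty. Received pieces are stored within the limits above.

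The source then draws one block of the segment uniformly and announces it. *Every node restores its store to what it was at the start of that block.* A node with $\mathcal T_v\neq\emptyset$ now *carries* the first packet that the block isolates in $\mathcal T_v$, or the smallest packet of $\mathcal T_v$ if the block misses it.

**Step 2 (emission, $R$ slots).** Every node that carries a packet sends a fresh piece of it. Node $v$ stores only pieces of packets with $c_x<r_v$. When its rank drops, it starts to carry a newly learned packet whose count is the new rank. If it finishes, it carries the packet that the source carries, which it can compute.

**Step 3 (relay, $R$ slots).** The rules of Step 2 continue. In addition, the active sets follow an $(s,\rho)$-schedule on the labels of pieces. A stored piece $(x,t)$ is *eligible* at $v$ if $t$ is a slot of Step 2 of this stage and $c_x<r_v$. Every node also sends up to two of its active eligible pieces.

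**Step 4 (switching).** For $v\in E$, put $\theta_v=\max\{c_{o_v}-r_v-1,0\}$, and call $v$ *ready* if $\theta_v\ge1$. Each ready node picks $y_v\in\mathcal T_v$ and tosses a coin that shows heads with probability $p$. A flood finds the smallest index $v^\circ$ with heads and *reports* the pair $(o_{v^\circ},y_{v^\circ})$.

All ready nodes $v\le v^\circ$ *switch*, which means that they set $o_v=y_v$. Only the reported switch changes the counts. The count of its new packet rises by 1, and that of its old packet falls by 1 unless it is the dummy. If no coin shows heads, all ready nodes switch and the counts do not change.

**Mixing step.** The active sets follow an $(M,\lambda NL^3)$-schedule on $[P]$. Node $v$ sends fresh pieces of up to two packets of $\mathcal K_v\cap F$. Received pieces are stored within the limits.

Counts of real packets stay in $\{0,\dots,J-1\}$. Since $P>S$, some packet always has count 0, so finished nodes have rank 0. A message contains at most three pieces. Adding up the lengths of the steps shows that the routine lasts $O(\lambda^8NL^6)$ slots, which is less than $N^3$.

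**Remark 1.** Mixing is fast when the unfinished nodes own many different packets. The stages create this situation by moving nodes from common packets to rarer ones, with $c_x/p$ estimating the number of owners of $x$. The adversary could obstruct this in two ways. It could feed a node pieces of so many packets that none is completed, which Step 1 prevents. It could also scatter the pieces of a packet over so many nodes that none completes it, which Step 3 prevents.

**Mirror descent.** All nodes start from a common $u^1\in U$. In iteration $\ell$, node 1 draws $i\in[N]$ uniformly and announces it. Node $i$ computes $\hat d^\ell=\mathcal Q(d_i(u^\ell))$ and broadcasts it by Theorem 1, repeating until the broadcast succeeds. Every node then sets
$$u^{\ell+1}=\arg\min_{u\in U}\big\{\gamma_\ell\langle\hat d^\ell,u\rangle+B_\varphi(u,u^\ell)\big\},\qquad\gamma_\ell=\frac2{\delta_f(\ell+1)}.\tag{5}$$

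## 3 Convergence analysis

Assumption 1 holds throughout this section. We use two potentials. The first is
$$\Psi=\#\{\text{pieces stored in the network}\}+g\cdot\#\{\text{changes of the sets }\mathcal K_v\text{ so far}\},$$
where events undone in Step 1 are removed from the count. Each $\mathcal K_v$ changes at most $M$ times, so $\Psi\le4NK$. Moreover, $\Psi$ does not decrease from the start of a stage to its end. Call a stage *productive* if it raises $\Psi$ by at least $RL/32$. By (4), there are at most $L^6$ productive stages.

The second potential is reset in every epoch:
$$\Phi=\sum_{x\in[P]}\sum_{m=1}^{c_x}(J-m).$$
A report by node $v$ raises $\Phi$ by exactly $\theta_v\ge1$, whether or not its old packet is the dummy.

Let $\mathcal L$ be the set of packets carried at the start of Step 2. Call $\mathcal L$ *thin* if it contains at most $\Lambda$ packets of each count. Lemmas 5 and 6 analyze a stage, and Lemma 7 analyzes an epoch.

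**Lemma 5.** Given any history before a stage, with probability at least $1/8$ either Step 1 raises $\Psi$ by at least $RL/32$ or $\mathcal L$ is thin.

*Proof.* The sets $\mathcal T_v$ at the start of the stage are fixed before the segment is drawn. Consider the nonempty ones at unfinished nodes. By Lemma 3, fewer than $NM$ blocks miss one of them. So with probability at least $1/2$, the segment contains no such block. Assume this, and fix the course of the $R$ probing slots. Write $m=R/\lambda^2$ for the number of blocks.

If $\Psi$ grows by at least $RL/32$ during the first $m/2$ blocks, this growth is retained with probability at least $1/2$. Suppose it grows by less. Then fewer than $RL/32$ pieces are stored in those blocks, and there are fewer than $R/(32L^3)$ changes of the sets $\mathcal K_v$. Call one of those blocks *good* if

(i) no set $\mathcal K_v$ changes during it;

(ii) at most $\lambda^2L$ pieces are stored during it;

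(iii) it misses the nonempty set $\mathcal T_v$, taken at its start, for at most $L$ unfinished nodes.

Each of (i) and (ii) fails for at most $m/32$ blocks. A set $\mathcal T_v$ missed in (iii) must have been created by a change, and each such set is missed by fewer than $M$ blocks. So (iii) fails for at most
$$\frac R{32L^3}\cdot\frac ML=\frac R{16L}\le\frac m{16}$$
blocks. Hence the source draws a good block with probability at least $1/4$.

In each slot of a good block, apply Lemma 1 with $Z_v=\mathcal T_v\cap F$. A served node receives a fresh piece of a packet it does not know, so it stores at least one piece. Summing (2) over the block shows that at most $\lambda^2+6\kappa\lambda^2L$ packets of each count are isolated. The nodes in (iii) carry at most $L$ further packets, and all finished nodes carry the same packet. The total is at most $\lambda^3L=\Lambda$. ∎

**Lemma 6.** Let $\nu/4<|E|\le\nu$. Suppose that at least $|E|/4$ nodes own the dummy at the start of a stage, that $\mathcal L$ is thin, and that the stage is not productive. Then $\sum_{v\in E}\theta_v\ge1/p$ in Step 4.

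*Proof.* Let $r_v^0$ and $r_v^1$ be the ranks at the start of Step 2 and the end of Step 3. Ranks do not increase in between. If $r_v^1<2L$ for all $v$, every owner of the dummy is ready, and there are at least $\nu/16\ge1/p$ of them. So assume that some node has rank at least $2L$ throughout.

Only packets of $\mathcal L$ are ever carried or transmitted in Steps 2 and 3. Since the stage is not productive, fewer than $RL/32$ pieces are stored in these steps.

*Marking pieces.* In at least $R/2$ slots of Step 2, fewer than $L$ pieces are stored. In such a slot, fewer than $L$ nodes have an in-neighbor of smaller rank. Follow a directed path from the source, of rank 0, to a node of rank at least $2L$. The rank increases on fewer than $L$ of its edges, so it increases by at least 2 on one of them. The head $v$ of that edge receives a fresh piece $(x,t)$ with $c_x\le r_v-2$. Mark this piece, and call $v$ its *keeper*. We obtain at least $R/2$ distinct marked pieces, and their keepers lie in $E$.

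Say that a marked piece *survives* if $c_x<r_v^1$ for its keeper $v$. A surviving piece is stored and eligible at its keeper throughout Step 3.

*Fewer than $R/4$ pieces survive.* Let $O_v$ be the set of surviving pieces kept by $v$. Let $Y_v$ be the set of all pieces emitted in Step 2 that $v$ has stored by the end of Step 3. Thinness gives $|Y_v|\le g\Lambda J=s$, and also $\sum_v|Y_v|<RL/32$.

Apply Lemma 1 in each slot of Step 3, with $Z_v$ the set of active eligible pieces. Nodes of equal rank have the same eligibility rule, and a node of smaller rank supplies a fresh piece. So every served node stores a piece. If the active set isolates an element of $O_v$ in $Y_v$, then $Z_v$ consists of that element alone.

The sets $O_v$ are disjoint. If at least $R/4$ pieces survived, Lemma 2 and inequality (2), summed over the $J+1$ ranks and $R$ slots, would give
$$\frac{\rho R}8-\frac{\lambda RL}{32}\le(J+1)\Big(R+6\kappa\frac{RL}{32}\Big).$$
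The left side is at least $\lambda L^2R/16$, and the right side is at most $2\kappa L^2R$. This contradicts the choice of $\lambda$.

*Counting the other pieces.* At least $R/4$ marked pieces do not survive. Such a piece, with keeper $v$, belongs to a packet of $\mathcal L$ with $r_v^1\le c_x\le r_v^0-2$. Since $c_{o_v}\ge r_v^0$, there are at most $\theta_v$ possible counts, and thus at most $\Lambda\theta_v$ possible packets. A node keeps at most $g$ marked pieces of one packet, because it then knows that packet. Therefore
$$\sum_{v\in E}\theta_v\ge\frac R{4g\Lambda}\ge\frac NA\ge\frac1p.\qquad∎$$

**Lemma 7.** If $\nu/4<|E|\le\nu$, then, given any earlier history, with probability at least $4/5$ at most $|E|/2$ nodes are unfinished after the epoch.

*Proof.* We proceed in four parts.

(a) *The counts track ownership.* Reveal the coins of each Step 4 in order of index, stopping at the first head. Whether a node switches is then decided before its own coin is revealed. Thus each executed switch is reported with conditional probability $p$.

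Each node leaves the dummy at most once, and $\sum_{x\in[P]}c_x$ is the number of reported switches from the dummy. So after the last stage,
$$\mathbb E\,\#\{\text{reports}\}\le\mathbb E\,\Phi\le Jp|E|\le JA.\tag{6}$$
Let $m_x$ be the number of owners of $x\in[P]$, and let $X_x=pm_x-c_x$. An executed switch changes at most two of the $X_x$. Each change has conditional mean 0 and variance at most $p$. Hence
$$\mathbb E\sum_xX_x^2\le2p\,\mathbb E\,\#\{\text{switches}\}=2\,\mathbb E\,\#\{\text{reports}\}\le2JA.$$
With probability at least $9/10$, therefore,
$$\sum_xX_x^2\le20JA.\tag{7}$$

(b) *Most nodes leave the dummy.* Call a stage *open* if at least $|E|/4$ nodes own the dummy at its start.

If $\sum_v\theta_v\ge1/p$, then Step 4 raises $\Phi$ by at least $1/e$ in expectation. Indeed, if at most $1/p$ nodes are ready, each reports with probability at least $p(1-p)^{1/p-1}\ge p/e$. If more are ready, some node reports with probability at least $1-1/e$.

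Lemmas 5 and 6 now show that, given any history before an open stage,
$$\mathbb E\big[\mathbf 1\{\text{the stage is productive}\}+\text{increase of }\Phi\big]\ge\frac1{8e}.$$
By (6), the expected number of open stages is at most $8e(L^6+JA)\le110\lambda L^6\le S/10$. No node returns to the dummy. So with probability at least $9/10$, fewer than $|E|/4$ nodes own it after the last stage.

(c) *Nodes that remain unfinished own few packets.* Let $Q$ be the set of real packets owned by nodes that are unfinished after the mixing step. Choose one such owner $v$ for each $x\in Q$. Apply Lemma 2 with $O=\{x\}$ and with $Y$ the final set $\mathcal K_v$, which has fewer than $M$ elements.

Also apply Lemma 1 with all ranks equal and $Z_v=\mathcal K_v\cap F$. Every served node stores a piece, and at most $2NK$ pieces are stored in all. With $\rho'=\lambda NL^3$ we obtain
$$|Q|\Big(\frac{\rho'}2-\lambda M\Big)\le8M\rho'+12\kappa NK.$$
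Since $\lambda M\le\rho'/4$, it follows that $|Q|\le64L^3+48\kappa L^4/\lambda\le L^4$.

(d) *Conclusion.* We have $J|Q|\le4A/\lambda$ and $p|E|>A/4$. By (7) and the Cauchy–Schwarz inequality,
$$\sum_{x\in Q}m_x\le\frac{J|Q|+\sqrt{20|Q|JA}}p\le4|E|\Big(\frac4\lambda+\sqrt{\frac{80}\lambda}\Big)\le\frac{|E|}4.$$
Every unfinished node owns the dummy or a packet of $Q$. Together with (b), this proves the lemma. ∎

Call a procedure *verified* if it has a fixed duration, succeeds with probability at least $1/2$ against every adversary, and ends with all nodes knowing whether it succeeded. Repeating it until success always gives the correct result and at most doubles the duration in expectation.

**Theorem 1.** Under Assumption 1, there is a verified procedure that broadcasts $k$ words, with messages of $O(w)$ bits, in
$$\tau(k)=O\Big(H\lambda^8\,\frac{Nk}{\min\{k^{1/7},N^{1/8}\}}\Big)\tag{8}$$
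rounds.

*Proof.* We first show that the routine of Section 2.4 is verified. Suppose that a cycle starts with $e_0>N/L$ unfinished nodes. It contains an epoch with $\nu/2<e_0\le\nu$. At the start of that epoch, either $|E|\le e_0/2$ already, or Lemma 7 applies. So the cycle halves the number of unfinished nodes with probability at least $4/5$.

The expected number of cycles needed to reach at most $N/L$ unfinished nodes is thus at most $\frac54\lceil\log_2L\rceil$. By Markov's inequality, $\lambda$ cycles suffice with probability at least $1/2$. Finished nodes know the data by Lemma 4. Each data word then reaches a new node in every slot until all have it, so $\lceil N/L\rceil$ slots per word are enough.

For general $k$, put $L=\lfloor\min\{k^{1/7},N^{1/8}\}\rfloor$. If $L<\lambda^2$, flooding the words one at a time satisfies (8). Otherwise split them into $m=\lceil k/L^7\rceil\le2k/L^7$ parts. Run the routine $4m$ times, moving to the next part after each success. The expected number of runs needed is at most $2m$, so all parts arrive with probability at least $1/2$. The duration is $O(mH\lambda^8NL^6)$ rounds, which gives (8). ∎

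**Theorem 2.** Under Assumption 1, there is a verified procedure for all-to-all exchange that uses messages of $O(w)$ bits and $O(H\lambda^8N^{15/8})$ rounds.

*Proof.* Let $L=\lfloor N^{1/8}\rfloor$ and $K=L^7$. If $L<\lambda^2$, then $N$ floods suffice. Otherwise attach to each input the index of its node, and let $k$ be the number of inputs not yet known to all. While $k>64K$, do the following.

Each node starts with its own input, if that is undelivered, and with no other. The active sets follow a $(K,\rho'')$-schedule on $[N]$, where $\rho''=\lceil6\lambda NK/k\rceil$. Each node sends up to two of its active inputs and keeps all that it receives.

Some node ends with at least $K$ inputs. Otherwise Lemma 2 and Lemma 1, with all ranks equal, would give
$$\frac{k\rho''}2-\lambda NK\le8K\rho''+6\kappa NK.$$
This implies $\frac38k\rho''\le2\lambda NK$, contrary to the choice of $\rho''$. A flood selects such a node. It broadcasts $K$ of its inputs by the routine of Section 2.4, repeated until success. An input and its index fit in one element of $\mathbb F$.

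Each pass lowers $k$ by $K$. The schedules take $O(\lambda NK^2/k)$ slots each, hence $O(\lambda^2NK)$ in all. The broadcasts take $O((N/K)\lambda^8NL^6)=O(\lambda^8N^2/L)$ slots in expectation. The last $64K$ or fewer inputs are flooded. The expected total is $O(\lambda^8N^{15/8})$ slots. Stopping at twice this bound gives a verified procedure. ∎

**Corollary 1.** Let Assumption 1 hold, and let messages have $O(\log N)$ bits.

(a) For inputs of $O(\log N)$ bits, all nodes can compute the exact average, or any other function of the inputs, in $\tilde O(N^{15/8})$ expected rounds.

(b) For real inputs in $[0,1]$ and $0<\eta\le1/2$, all nodes can agree on a value within $\eta$ of the average in $\tilde O(N^{15/8}\log(1/\eta))$ expected rounds.

*Proof.* Apply Theorem 2 to one word of each input at a time. In (b), first round the inputs to precision $\eta$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix a horizon $T$. With messages of $O(\log(nN))$ bits, algorithm (5) gives all nodes, after $T$ rounds, a common point $\hat u\in U$ with
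$$\mathbb E\|\hat u-u^*\|^2\le\frac{96D^2}{\delta_f^2\delta_\varphi^2}\cdot\frac{\tau(n)+HN}T.\tag{9}$$
For $n\ge N^{7/8}$, the last factor is $\tilde O(nN^{7/8}/T)$.

*Proof.* Choose $w=O(\log(nN))$ so that a quantized coordinate fits in a word. Write $\mu=\delta_f\delta_\varphi$ and $\beta_\ell=\mathbb EB_\varphi(u^*,u^\ell)$. The iterates depend only on the sampled indices and the quantizer, so the adversary can delay them but cannot change them.

We follow the standard argument of [20]. The optimality condition of (5), the strong convexity of $\varphi$ and (3) give
$$\gamma_\ell\langle\hat d^\ell,u^\ell-u^*\rangle\le B_\varphi(u^*,u^\ell)-B_\varphi(u^*,u^{\ell+1})+2\gamma_\ell^2D^2/\delta_\varphi.$$
By Assumption 2 and $f(u^\ell)\ge f(u^*)$, the left side has expectation at least $\gamma_\ell\delta_f\beta_\ell$. Therefore
$$\ell(\ell+1)\beta_{\ell+1}\le(\ell-1)\ell\,\beta_\ell+\frac{8D^2}{\delta_f^2\delta_\varphi}.$$
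Summing gives $\mathbb E\|u^{m+1}-u^*\|^2\le16D^2/(\mu^2(m+1))$ for $m\ge1$. Adding the inequality of Assumption 2 to the one with $u$ and $v$ exchanged shows that $U$ has diameter at most $2D/\mu$. So the bound also holds for $m=0$.

There is time for $a=\lfloor T/(\tau(n)+HN)\rfloor$ broadcast attempts, each preceded by a flood. Let $m=\lfloor a/4\rfloor$. Output $u^{m+1}$ if it has been reached, and $u^1$ otherwise. The number of successes stochastically dominates a binomial variable with parameters $a$ and $1/2$. So the second case has probability at most $e^{-a/8}\le8/(a+1)$, and
$$\mathbb E\|\hat u-u^*\|^2\le\frac{D^2}{\mu^2}\Big(\frac{64}{a+1}+\frac{32}{a+1}\Big).$$
This implies (9). ∎

**Remark 2.** Unlike [1], Theorem 3 needs neither a Lipschitz gradient of $\varphi$ nor convexity of $B_\varphi$ in its second argument, and the message length does not grow with $T$. In return, it uses indices, knowledge of $N,H,\epsilon$ and much more local work, and it depends more heavily on $H/\epsilon$. Flooding the same quantized subgradients would give $nN$ in place of $nN^{7/8}$.

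**Remark 3.** Double stochasticity enters only through Lemma 1, which is false without it. For example, let all nodes but two hold distinct single items and send only to a hub that holds every item. Let the hub send only to an empty node, which is heard by all. With equal ranks, this graph is strongly connected, yet only one node is served.

## 4 Discussion for a special case

We now consider messages of exactly $b$ bits, with $b$ much smaller than $\log N$. The following counting argument is in the spirit of the one-bit lower bound of [21].

**Proposition 1.** Let $U$ be the Euclidean unit ball, and let $f_i(u)=\frac12\|u-a_i\|_2^2$ with $a_i\in U$. Consider an algorithm that uses $b$-bit messages and $T$ rounds. Suppose that, for every such input and every adversary obeying Assumption 1 with $H=1$ and $\epsilon=1/2$, with probability at least $1/2$ all nodes output points at distance less than $1/8$ from $u^*$. Then
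$$2^bT\log_2(2^bT+1)\ge\lfloor N/2\rfloor(n-1-\log_2N).$$

*Proof.* By a volume argument, $U$ contains $2^n$ points at mutual distance at least $1/2$. Give $\lfloor N/2\rfloor$ nodes the input $0$, and give the others a common input $a$ from this set. Different choices of $a$ have optimal points at least $1/4$ apart.

In each round, the adversary sorts the nodes by their messages and joins them in a directed cycle. Then at most $2^b$ nodes hear a message different from their own. Fix the coins so that the algorithm succeeds for at least half of the choices of $a$.

In each execution, some node with input $0$ hears a different message in at most $m=2^bT/\lfloor N/2\rfloor$ rounds. Its index and the list of these rounds and messages determine its output. Hence $2^{n-1}\le N(2^bT+1)^m$. ∎

Suppose that $N^{7/8}\le n\le N^{O(1)}$. For $b=o(\log N)$, this fixed accuracy then requires $nN^{1-o(1)}$ rounds. Theorem 3 reaches it in $\tilde O(nN^{7/8})$ rounds with $b=O(\log N)$. So logarithmic length is the smallest order at which a polynomial saving is possible.

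## 5 An example

Consider ridge regression, the example of [1], with $f_i(u)=\frac12(\langle a_i,u\rangle-y_i)^2+\alpha\|u\|_2^2$ on the unit ball and a common $\alpha>0$. Suppose that the entries of $(a_i,y_i)$ have $O(\log N)$ bits. After $n+1$ applications of Theorem 2, every node has all the data and can determine the exact minimizer. This takes $\tilde O(nN^{15/8})$ expected rounds with $O(\log N)$-bit messages. We report no simulations, because our constants make the improvement an asymptotic one.

## 6 Conclusion

Quadratic time is not necessary for exact averaging with logarithmic messages over doubly stochastic time-varying directed graphs, even against an adversary who sees the messages. A randomized algorithm for indexed nodes takes $\tilde O(N^{15/8})$ expected rounds, and the underlying broadcast scheme speeds up quantized mirror descent in high dimension. We do not claim that the exponent $15/8$ is optimal. Our proof also does not cover deterministic algorithms or directed graphs without balanced weights.
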